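# Selective Classification Can Double the Error of an Accurate Group

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier abstains when its largest softmax probability is below a threshold. With two classes and symmetric log-concave margins, Jones et al. (2021) proved that abstention never hurts a group whose accuracy exceeds one half. In this paper, we ask how much of this guarantee survives with more classes, when the logits carry i.i.d. log-concave noise. We find that abstention can then nearly double the error rate of a highly accurate group, and we prove that it cannot do worse. We determine the worst case exactly. If the true class has the largest mean logit and the full-coverage accuracy is $(1-e^{-u})/u$, then the selective accuracy is at least $1/(1+u)$. As the number of classes grows, this bound is sharp at every accuracy and every threshold. Accuracy is monotone for softmax thresholds of at least $1/2$, and this cutoff cannot be lowered. It is monotone at all thresholds for Gaussian logits, and for all log-concave noise if confidence is the gap between the two largest logits. Finally, we show that abstention can drive apart two groups with identical noise and identical full-coverage accuracy.

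## 1 Introduction

Selective classification trades coverage for accuracy: the model answers fewer queries in the hope of making fewer mistakes on those it answers. Jones et al. (2021) showed that this trade can fail on particular groups, and they explained the failure through the distribution of the margin, or signed confidence. When this distribution is symmetric and left-log-concave, abstention helps groups with accuracy above one half and hurts groups below it.

This hypothesis is natural for binary labels. On their one dataset with three classes, however, the margin density dips at zero, partly because zero confidence requires all the logits to tie. Such a dip is incompatible with log-concavity. We therefore place the log-concavity assumption on the logits and ask: *how much can abstention hurt a group that the model already classifies well?*

With two classes, it cannot hurt at all. With many classes, a group can fall from 90% accuracy at full coverage to 85.7% at half coverage, and on toward 82.3% at low coverage. Our main result is that this example is the worst possible. For each full-coverage accuracy, we find the exact infimum of selective accuracy over all log-concave noise distributions, all numbers of classes, and all mean vectors that rank the true class first (Theorem 1).

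Our analysis also locates the harm. Accuracy can decline only while the softmax threshold is below $1/2$, which is the range in which a tie between the top two classes can be accepted. The accuracy lost there need not be recovered at higher thresholds. As a consequence, equalizing full-coverage accuracies does not by itself prevent disparities, even if all groups have the same noise.

## 2 Related work

**Selective classification.** Thresholding the true posterior is optimal (Chow, 1970), and thresholding the softmax is the standard substitute (Geifman & El-Yaniv, 2017). The closest work to ours is Jones et al. (2021). Later sufficient conditions for monotonicity or optimality assume that confidence is already aligned with correctness. These include sufficiency across groups (Lee et al., 2021), calibration (Heng & Soh, 2025), and rank alignment (Doku, 2026). We make no such assumption, and we bound the damage when monotonicity fails. Liang et al. (2024) advocate the top-two logit gap because it is insensitive to the scale of the logits. Our results give it a monotonicity guarantee that the softmax lacks.

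**Selecting the largest of noisy scores.** Our logit model is the classical location model of ranking and selection. There it is known that better alternatives are selected more often (Berger & Proschan, 1984), and that the top-two gap can certify the winner (Gutmann & Maymin, 1987). We study how ratios of selection probabilities change with a softmax threshold. Our preliminary lemmas are standard total positivity arguments in the spirit of Efron (1965) and Karlin (1968).

A factor of two also separates two mechanisms for private selection: permute-and-flip and the exponential mechanism (McKenna & Sheldon, 2020). The former is the argmax under exponential noise (Ding et al., 2021). Our extremal example realizes this known gap, since abstention turns the success probability of the first mechanism into that of the second. The matching bound for all log-concave noise is, to our knowledge, new.

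## 3 Setup

**Logits.** There are $k\ge2$ classes. As in the datasets of Jones et al. (2021), all examples in a *group* share a label $y$. We assume that the logits on a group are
$$Z_l=\mu_l+\xi_l,\qquad l=1,\dots,k,$$
where the $\xi_l$ are i.i.d. with a log-concave density $f$. Examples include Gaussian, Gumbel, logistic, Laplace and exponential noise. The model is closed under temperature scaling, and adding a common random variable to all logits changes nothing below.

A group is *leading* if $\mu_y=\max_l\mu_l$ and *trailing* if $\mu_y=\min_l\mu_l$.

**Confidence.** At threshold $p\in[0,1)$, the softmax response classifier predicts $i=\arg\max_l Z_l$ if the softmax probability of $i$ exceeds $p$, and abstains otherwise. Equivalently, it predicts when
$$\sum_{l\ne i}e^{Z_l-Z_i}<s,\qquad s=\frac{1-p}{p}.$$
Every $p\le1/k$ gives full coverage.

**Metrics.** Let $P_i(p)$ be the probability of predicting class $i$ at threshold $p$. The correct and incorrect predictions have masses $C=P_y$ and $I=\sum_{j\ne y}P_j$. The *coverage* is $C+I$, and the *selective accuracy* is $A=C/(C+I)$. Statements about $A$ refer to thresholds with positive coverage.

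For $\alpha\in(0,1)$, let $u(\alpha)>0$ be the unique solution of
$$\frac{1-e^{-u}}{u}=\alpha,$$
and set $u(1)=0$.

## 4 Evaluating selective classification on exponential logits

We begin with an example in which every increase in abstention hurts. Its errors are spread evenly over many classes.

**Proposition 1 (Abstention can hurt a leading group).** *Fix $\alpha\in(0,1)$, let $u=u(\alpha)$, and let the noise be exponential with rate 2. For all large $k$ there is a leading group with $A(0)=\alpha$, such that as $k\to\infty$:*

*(a) for every fixed $p\in(0,1)$, $A(p)\to1/(1+u)$;*

*(b) for every $z\in(0,1)$, there are thresholds $p_k$ at which*
$$\text{coverage}\to1-(1-z)e^{-uz},\qquad A(p_k)\to\frac{(1-e^{-uz})/u}{1-(1-z)e^{-uz}}.$$

*The limiting accuracy in (b) decreases strictly from $\alpha$ to $1/(1+u)$ as the coverage decreases from 1 to 0.*

With many classes the softmax denominator is nearly constant, so the classifier effectively thresholds the largest logit. When the winning logit is moderate, a wrong class can win only if the true class also draws low noise. When the winning logit is large, this second requirement disappears.

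The coverage in part (a) tends to zero. Part (b) shows that there is also a loss at every fixed coverage below one.

## 5 Analysis: Logit distributions and accuracy-coverage curves

We now allow arbitrary log-concave noise and arbitrary means. Proofs for Sections 4 and 5 are in Appendices A and B.

### 5.1 The worst case

**Theorem 1 (Exact worst-case selective accuracy).** *A leading group with full-coverage accuracy $\alpha$ satisfies*
$$A(p)\ge\frac1{1+u(\alpha)}$$
*at every threshold. For every $\alpha\in(0,1)$ and $p\in(0,1)$, the right-hand side is the infimum of $A(p)$ over all such groups, with $k$, $\mu$ and $f$ allowed to vary.*

| Full-coverage accuracy | 50% | 75% | 90% | 99% |
|---|---|---|---|---|
| Worst selective accuracy | 38.6% | 62.3% | 82.3% | 98.0% |

We can also compare any two thresholds, one pair of classes at a time. Write $r_{ij}=P_j/P_i$ wherever $P_i>0$.

**Proposition 2 (Errors at most double).** *Let $\mu_i\ge\mu_j$. Then $P_i\ge P_j$ at every threshold, and for $p\le p'$,*
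$$r_{ij}(p')\le\frac{2r_{ij}(p)}{1+r_{ij}(p)}.$$
*On a leading group, the error $\varepsilon=1-A$ therefore satisfies $\varepsilon(p')\le2\varepsilon(p)/(1+\varepsilon(p))$. On a trailing group, the accuracy satisfies the same inequality.*

Since $u(1-\varepsilon)=2\varepsilon+O(\varepsilon^2)$, Proposition 1 shows that the factor 2 cannot be improved.

The first claim makes the hypothesis of Theorem 1 observable. A group is leading whenever its true label is predicted more often than each other label. In particular, every group with accuracy above one half is leading.

### 5.2 Monotonicity

In three settings, the factor 2 can be replaced by 1.

**Proposition 3 (Sufficient conditions for monotonicity).** *If $\mu_i\ge\mu_j$, then $r_{ij}$ is nonincreasing in the threshold:*

*(a) on $[1/2,1)$, for every log-concave $f$;*

*(b) on $[0,1)$, if $f$ is Gaussian;*

*(c) at all thresholds and for every log-concave $f$, if the softmax confidence is replaced by the gap between the two largest logits.*

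*In each case, accuracy is nondecreasing on leading groups and nonincreasing on trailing groups.*

When $k=2$, part (a) covers the whole accuracy-coverage curve and also follows from Proposition 1 of Jones et al. (2021). One more class is enough to make the restriction $p\ge1/2$ necessary.

**Proposition 4 (The cutoff $1/2$ is sharp).** *For every $k\ge3$, $\alpha\in(1-1/e,1)$ and $p_0\in(1/k,1/2)$, there is a leading group with exponential noise and $A(0)=\alpha$ whose accuracy is strictly decreasing on $[p_0,1/2]$.*

For small $k$, the decline in this construction may be very slight.

### 5.3 Discussion

Both bounds in Section 5.1 come from a ratio that is always monotone. For $i\ne j$ with $\mu_i\ge\mu_j$, define
$$Q_{ij}(p)=\mathbb P[\text{class } i\text{ is predicted at threshold }p\text{, and }\xi_i>\xi_j].$$
Although $P_j/P_i$ can increase with $p$, we show that $P_j/Q_{ij}$ cannot. Exchanging the two noise variables shows that $Q_{ij}\ge(P_i+P_j)/2$, which gives Proposition 2. A sharper estimate of $Q_{ij}$ at full coverage gives Theorem 1.

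The difficulty is that below $p=1/2$, the predicted class faces two separate constraints: it must beat every rival, and it must clear the threshold. A stronger rival lowers the confidence directly, but it also forces the winning logit upward, which raises the confidence. Lemma 4 separates these effects by induction on the number of classes.

## 6 Analysis: Comparison across groups

Jones et al. (2021) found that models trained to equalize full-coverage accuracies also behave more evenly under abstention. In our model with two classes and common noise of full support, this is automatic, because accuracy determines the mean logit difference. With more classes, the way the errors are spread also matters. Proofs for this section are in Appendix C.

**Proposition 5 (Equally accurate groups can diverge).** *Let $0<\varepsilon<1/2$ and $1/(1+\sqrt{2\varepsilon})\le p<1$. For all large $k$, there are two groups with the same label, the same noise and the same full-coverage accuracy $1-\varepsilon$, whose accuracies at $p$ converge as $k\to\infty$ to*
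$$\frac1{1+u(1-\varepsilon)}<1-\varepsilon\qquad\text{and}\qquad\frac1{1+4\varepsilon^2}>1-\varepsilon.$$
*For fixed positive group proportions, the average selective accuracy converges to the larger value.*

Two groups that both start at 90% can thus end at 82.3% and 96.2%, while the average shows only the improvement.

The opposite effect is also possible. The *group-agnostic reference* of Jones et al. (2021) keeps each correct prediction with probability $C(p)/C(0)$ and each incorrect one with probability $I(p)/I(0)$, where $C$ and $I$ are pooled over groups. Their Proposition 4 shows that the worst group never beats this reference when the margin distributions are log-concave translates. For translated logits, the outcome depends on the threshold.

**Proposition 6 (Translated groups).** *Consider two groups with label 1, common noise, and means $(m,0,\dots,0)$ and $(m',0,\dots,0)$, where $m<m'$.*

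*(a) The ratio of the better group's odds $C/I$ to the worse group's odds is nondecreasing on $[1/2,1)$, wherever all four masses are positive.*

*(b) For every $k\ge3$ and $p\in(1/k,1/2)$, one can choose $m$, $m'$, Gaussian noise and group proportions so that the worse group strictly outperforms the group-agnostic reference at $p$.*

## 7 Discussion

With more than two classes, high accuracy does not protect a group from being hurt by abstention. Log-concave noise limits the harm by an amount that depends only on the full-coverage accuracy, and thresholding the top-two gap removes it on leading groups.

These results concern i.i.d. noise around one mean vector per group, and we have not measured the effect in trained networks. Theorem 1 is sharp over all $k$, and we have not determined the optimal bound for each fixed $k\ge3$. It also remains open which noise distributions share the Gaussian's monotonicity at all softmax thresholds.

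## A Proofs: Log-concave logits

We use Prékopa's (1973) theorem: integrating a log-concave function over some of its variables gives a log-concave function of the others.

Let $\mathcal L$ be the set of strictly positive, integrable, log-concave functions on $\mathbb R$. These functions are bounded, so $\mathcal L$ is closed under products and translations.

It suffices to prove our non-strict inequalities for $f\in\mathcal L$. Indeed, convolving $f$ with a narrow Gaussian gives a member of $\mathcal L$. These convolutions converge to $f$ in $L^1$, so every $P_i(p)$ converges. We assume $f\in\mathcal L$ throughout this appendix.

Write $\omega\preceq\tilde\omega$ if $\tilde\omega/\omega$ is nondecreasing. Log-concavity gives $\omega\preceq\omega(\cdot-t)$ for $\omega\in\mathcal L$ and $t\ge0$.

### A.1 Definitions

A *system* consists of $n\ge0$ *rivals* $(f_l,\theta_l,c_l)$, each with a density $f_l\in\mathcal L$, a floor $\theta_l\in\mathbb R$ and a weight $c_l>0$. For $a,s\in\mathbb R$ and $\omega\in\mathcal L$, define
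$$G(a,s)=\int_{\{g_l\ge\theta_l\ \forall l\}}\prod_l f_l(a-g_l)\,\mathbf 1\Big\{\sum_l c_le^{-g_l}<s\Big\}\,dg,\qquad N(\omega,s)=\int\omega(a)G(a,s)\,da.$$
For $n=0$, this means $G=\mathbf 1\{s>0\}$. In our application, $a$ is the winning logit, $\omega$ is the density of that class's logit, and $g_l$ is its lead over rival $l$.

As functions of $s$, both $G$ and $N$ are finite, nondecreasing, and positive exactly when $s>0$. Both are log-concave in $s$ by Prékopa's theorem, since the constraint set is convex in $(g,s)$.

A subscript $-l$ denotes the system without rival $l$. Setting $\omega_g=\omega\cdot f_l(\cdot-g)$, we have
$$G(a,s)=\int_{\theta_l}^\infty f_l(a-g)\,G_{-l}(a,s-c_le^{-g})\,dg,\tag{1}$$
$$N(\omega,s)=\int_{\theta_l}^\infty N_{-l}(\omega_g,s-c_le^{-g})\,dg.\tag{2}$$
Here $\omega_g\in\mathcal L$, and $\omega_g\preceq\omega_{\tilde g}$ when $g\le\tilde g$.

We need two changes of variables. Shifting all the leads by $t$ gives, with the floors shown as subscripts,
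$$G_\theta(a,se^t)=G_{\theta+t}(a+t,s),\qquad N_\theta(\omega,se^t)=N_{\theta+t}(\omega(\cdot-t),s).\tag{3}$$
Shifting one lead shows that, for any $d\in\mathbb R$, both $G$ and $N$ are unchanged by the replacement
$$(f_l,\theta_l,c_l)\ \longrightarrow\ (f_l(\cdot-d),\ \theta_l-d,\ c_le^{-d}).\tag{4}$$

### A.2 Supporting lemmas

Monotonicity of a ratio always refers to the set where its denominator is positive.

**Lemma 1 (Reweighting).** *Let $0\le v\le w$ be integrable functions on an interval, with $v/w$ nondecreasing. If $h\ge0$ is nondecreasing and $0<\int hw<\infty$, then $\int hv/\int hw\ge\int v/\int w$.*

*Proof.* Under the density $w/\int w$, the nondecreasing functions $h$ and $v/w$ have nonnegative covariance. ∎

**Lemma 2.** *Let $K\ge0$ be nondecreasing, log-concave, and positive exactly on $(0,\infty)$. If $s\le s'$ and $c\ge c'>0$, then $K(s-ce^{-g})/K(s'-c'e^{-g})$ is nondecreasing in $g$.*

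*Proof.* Take $g<\tilde g$, and put $d=e^{-g}-e^{-\tilde g}$, $x=s-ce^{-g}$ and $x'=s'-c'e^{-g}\ge x$. If $x\le0$, the ratio at $g$ is zero. Otherwise, monotonicity and then log-concavity give
$$\frac{K(x+cd)}{K(x)}\ge\frac{K(x+c'd)}{K(x)}\ge\frac{K(x'+c'd)}{K(x')}.\qquad∎$$

**Lemma 3 (Raising the winning logit).** *Let $s\le s'$ with $s'>0$. In every system:*

*(a) $G(a,s)/G(a,s')$ is nondecreasing in $a$;*

*(b) $N(\omega,s)/N(\omega,s')$ is nondecreasing in $\omega$ with respect to $\preceq$;*

*(c) for $c\ge c'>0$, the ratio $N_{-l}(\omega_g,s-ce^{-g})/N_{-l}(\omega_g,s'-c'e^{-g})$ is nondecreasing in $g$.*

*Proof.* Increasing $a$ by $t\ge0$ is the same as replacing each $f_l$ by $f_l(\cdot+t)$. We make these replacements one at a time. Expand the numerator and denominator of (a) using (1). The ratio of the integrands is nondecreasing in $g$ by Lemma 2. The replacement multiplies both integrands by $f_l(a+t-g)/f_l(a-g)$, which is nondecreasing in $g$. Lemma 1 now gives (a).

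Part (b) follows from (a) and Lemma 1 with $h=\tilde\omega/\omega$.

For (c), first increase $g$ inside $\omega_g$ and apply (b) to the system without rival $l$. Then increase $g$ in the second arguments and apply Lemma 2. ∎

The next lemma is the main step.

**Lemma 4 (Changing the weight of one rival).** *Let $(G,N)$ and $(G',N')$ come from two systems that differ only in the weight of rival 1, which is $c$ in the first and $c'\le c$ in the second. For $s>0$, put*
$$\rho(a,s)=\frac{G(a,s)}{G'(a,s)},\qquad R(\omega,s)=\frac{N(\omega,s)}{N'(\omega,s)}.$$
*Then $\rho$ is nondecreasing in $a$ and in $s$, and $R$ is nondecreasing in $\omega$ and in $s$.*

*Proof.* We induct on $n\ge1$, proving the claim for all such pairs of systems at once. The induction hypothesis is used only for rivals $l\ne1$, so the argument includes the base case.

*Step 1: $\rho$ is nondecreasing in $a$ and in each floor.* Expand $G$ and $G'$ along rival $l$ using (1). We claim that the ratio of the integrands is nondecreasing in $g$.

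- For $l=1$, it is $G_{-1}(a,s-ce^{-g})/G_{-1}(a,s-c'e^{-g})$, and Lemma 2 applies.
- For $l\ne1$, it is $\rho_{-l}(a,s-c_le^{-g})$, and the induction hypothesis applies.

Raising $\theta_l$ multiplies both integrands by a nondecreasing indicator. Replacing $f_l$ by $f_l(\cdot+t)$, with $t\ge0$, also multiplies them by a nondecreasing function. By Lemma 1, neither operation decreases $\rho$. Applying the second operation to each rival in turn replaces $a$ by $a+t$.

*Step 2: $R$ is nondecreasing in $\omega$ and in each floor.* The claim for $\omega$ follows from Step 1 and Lemma 1. For the floors, expand along rival $l$ using (2). The ratio of the integrands is again nondecreasing in $g$.

- For $l=1$, this is Lemma 3(c) with $s=s'$.
- For $l\ne1$, the ratio is $R_{-l}(\omega_g,s-c_le^{-g})$. Both arguments increase with $g$, so the induction hypothesis applies.

By Lemma 1, raising $\theta_l$ does not decrease $R$.

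*Step 3: both ratios are nondecreasing in $s$.* For $t\ge0$, identity (3) and the first two steps give
$$\rho_\theta(a,se^t)=\rho_{\theta+t}(a+t,s)\ge\rho_\theta(a,s),$$
$$R_\theta(\omega,se^t)=R_{\theta+t}(\omega(\cdot-t),s)\ge R_\theta(\omega,s).\qquad∎$$

### A.3 A monotone ratio

We return to the logits. Let $f_l=f(\cdot-\mu_l)$, with CDF $F_l$. Fix $i\ne j$ with $\delta=\mu_i-\mu_j\ge0$, so that $f_i=f_j(\cdot-\delta)\succeq f_j$. Since $p=1/k$ already gives full coverage, we may take $s$ to be finite.

Let $N^{\theta,c}$ denote the system with first rival $(f_i,\theta,c)$ and further rivals $(f_l,0,1)$ for $l\ne i,j$.

Class $j$ is predicted when it beats every other class and clears the threshold. Class $i$ faces class $j$ as the rival $(f_j,0,1)$. The extra condition $\xi_i>\xi_j$ means $Z_i-Z_j>\delta$, which changes this rival to $(f_j,\delta,1)$. Applying (4) with $d=\delta$ in the last two cases gives
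$$P_j=N^{0,1}(f_j,s),\qquad P_i=N^{-\delta,e^{-\delta}}(f_i,s),\qquad Q_{ij}=N^{0,e^{-\delta}}(f_i,s).\tag{5}$$

**Lemma 5.** *For every $\theta$, the ratio $N^{\theta,1}(f_j,s)/N^{\theta,e^{-\delta}}(f_i,s)$ is nondecreasing in $s$. In particular, $P_j/Q_{ij}$ is nonincreasing in $p$.*

*Proof.* The ratio equals
$$\frac{N^{\theta,1}(f_j,s)}{N^{\theta,1}(f_i,s)}\cdot\frac{N^{\theta,1}(f_i,s)}{N^{\theta,e^{-\delta}}(f_i,s)}.$$
The first factor is nondecreasing in $s$, by Lemma 3(b) after cross-multiplying. The second is nondecreasing by Lemma 4. For the last claim, take $\theta=0$ and recall that $s$ decreases with $p$. ∎

**Lemma 6 (Exchanging the noise).** *At every threshold, $(P_i+P_j)/2\le Q_{ij}\le P_i$.*

*Proof.* The upper bound is immediate. For the lower bound, let $E$ be the event that $\xi_i<\xi_j$ and that either $i$ or $j$ is predicted. Predicting $j$ forces $\xi_i<\xi_j$ almost surely, so $\mathbb P(E)=P_i-Q_{ij}+P_j$.

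On $E$, exchange $\xi_i$ and $\xi_j$. The two new logits satisfy
$$\mu_i+\xi_j\ge\max(Z_i,Z_j),\qquad\mu_j+\xi_i\le\min(Z_i,Z_j).$$
Class $i$ now wins with at least the original confidence, and its noise exceeds that of class $j$. The exchange preserves probability, so $\mathbb P(E)\le Q_{ij}$. ∎

### A.4 Errors at most double

*Proof of Proposition 2.* Lemma 6 gives $P_j\le P_i$. For $p\le p'$, Lemmas 5 and 6 give
$$\frac{P_j(p')}{P_i(p')}\le\frac{P_j(p')}{Q_{ij}(p')}\le\frac{P_j(p)}{Q_{ij}(p)}\le\frac{2P_j(p)}{P_i(p)+P_j(p)}.$$

On a leading group, take $i=y$ and sum over $j$. The odds $I/C=\varepsilon/(1-\varepsilon)$ at most double, which rearranges to the stated bound. On a trailing group, each $P_j/P_y$ falls by at most half, so $C/I$ at most doubles. ∎

### A.5 Exact worst-case selective accuracy

*Proof of Theorem 1.* Let $u=u(\alpha)$, and define
$$H(v)=\prod_{l\ne y}F_l\big(F_y^{-1}(v)\big)\quad(0<v<1),\qquad H(1)=1.$$
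The substitution $v=F_y(a)$ gives $\alpha=\int_0^1H(v)\,dv$.

Given $Z_y=a$, the event $\xi_j<\xi_y$ has probability $F_y(a)$, and it implies $Z_j<Z_y$. Hence, for every $j\ne y$,
$$Q_{yj}(0)=\int f_y(a)F_y(a)\prod_{l\ne y,j}F_l(a)\,da\ \ge\int_0^1vH(v)\,dv.\tag{6}$$

Each factor of $H$ has derivative $(f_l/f_y)(F_y^{-1}(v))$, which is nonincreasing because $\mu_l\le\mu_y$. Each factor is therefore concave, and $H$ is log-concave.

It follows that $\log H(v)+u(1-v)$ is concave, and it vanishes at $v=1$. The set where it is nonnegative is thus an interval with right endpoint 1. Let $v_0$ be the left endpoint. Then
$$\int_0^1(v-v_0)\big(H(v)-e^{-u(1-v)}\big)\,dv\ge0.$$
Both $H$ and $e^{-u(1-v)}$ integrate to $\alpha$, so the terms involving $v_0$ cancel. Integrating by parts,
$$\int_0^1vH(v)\,dv\ge\int_0^1ve^{-u(1-v)}\,dv=\frac{1-\alpha}{u}.\tag{7}$$

Combining Lemma 5 with (6) and (7), we obtain
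$$\frac{I(p)}{C(p)}\le\sum_{j\ne y}\frac{P_j(p)}{Q_{yj}(p)}\le\sum_{j\ne y}\frac{P_j(0)}{Q_{yj}(0)}\le\frac{1-\alpha}{(1-\alpha)/u}=u.$$
Thus $A(p)\ge1/(1+u)$. Sharpness is Proposition 1(a), which is proved independently in Appendix B.1. ∎

### A.6 Sufficient conditions for monotonicity

*Proof of Proposition 3.* (a) If $s\le1$, a rival of weight 1 can satisfy the threshold constraint only when the lead over it is positive. Its floor may therefore be lowered from 0 to $-\delta$, giving $P_j=N^{-\delta,1}(f_j,s)$. Now use (5) and Lemma 5 with $\theta=-\delta$.

(b) For Gaussian noise with variance $\sigma^2$,
$$f_i(a)f_j(a-g)=e^{\delta g/\sigma^2}f_j(a)f_i(a-g).$$
Expand $P_j=\int_0^\infty w_s(g)\,dg$ along its first rival using (2). The identity above gives $P_i=\int_0^\infty e^{\delta g/\sigma^2}w_s(g)\,dg$. For $s\le s'$, the ratio $w_s/w_{s'}$ is nondecreasing by Lemma 3(c). By Lemma 1, $P_i$ retains at least as large a fraction of its mass as $P_j$ when $s'$ is lowered to $s$. This is the claim.

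(c) Apply (a) to the logits $\beta Z$ with $s=e^{-\beta\tau}$, where $\tau\ge0$. Class $i$ is then predicted exactly when $\sum_{l\ne i}e^{\beta(Z_l-Z_i+\tau)}<1$. As $\beta\to\infty$, the indicator of this event converges almost surely to that of $Z_i-\max_{l\ne i}Z_l>\tau$. The inequalities pass to the limit.

The claims about accuracy follow from $I/C=\sum_{j\ne y}P_j/P_y$. ∎

## B Proofs: Exponential logits

Let $n=k-1$, $y=1$ and $\mu=(m,0,\dots,0)$ with $m\ge0$. Let the noise be exponential with rate $\lambda$. Then $X_l=e^{Z_l}\ge1$, and $\mathbb P(X_l>x)=e^{\lambda\mu_l}x^{-\lambda}$ for $x\ge e^{\mu_l}$.

Let $M_i$ and $S_i$ be the maximum and the sum of $(X_l)_{l\ne i}$. Class $i$ is predicted when $X_i>\max(M_i,S_i/s)$. Since $S_i\ge n$,
$$P_i=e^{\lambda\mu_i}\,\mathbb E\big[\max(M_i,S_i/s)^{-\lambda}\big]\qquad\text{whenever }s\le ne^{-m}.\tag{8}$$

### B.1 Abstention can hurt a leading group

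*Proof of Proposition 1.* Take $\lambda=2$ and $e^{2m}=n/u_n$, with $u_n\in(0,n]$ to be chosen. Put $W_l=e^{2m}X_l^{-2}$, so that the smallest $W_l$ wins. Then $W_1$ is uniform on $(0,1)$, and
$$\mathbb P\Big(\min_{l\ne1}W_l>v\Big)=(1-u_nv/n)^n,\qquad0\le v\le1.$$
Hence $A(0)=\int_0^1(1-u_nv/n)^n\,dv$. As a function of $u_n$, this is continuous and decreasing, and it converges pointwise to $x\mapsto(1-e^{-x})/x$. For large $n$ we can therefore choose $u_n\to u$ so that $A(0)=\alpha$.

(a) The variables $X_2,\dots,X_k$ are i.i.d. with mean 2, and $X_1/n\to0$ in probability. For $i=1,2$, we thus have $S_i/n\to2$ and $M_i/n\to0$ in probability.

For fixed $s$, formula (8) applies when $n$ is large. Since $S_i\ge n$, bounded convergence gives
$$n^2\,\mathbb E[\max(M_i,S_i/s)^{-2}]\to s^2/4.$$
It follows that $I/C=nP_2/P_1\to u$, and that the coverage is $O(1/n)$.

(b) Take $s=2\sqrt{nu_nz}$. The sum of the losing $X_l$ is $(2+o_P(1))n$, so the classifier predicts when $\min_lW_l<z+o_P(1)$. Therefore
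$$C\to\int_0^ze^{-uv}\,dv,\qquad I\to\int_0^zu(1-v)e^{-uv}\,dv.$$
These limits sum to $1-(1-z)e^{-uz}$. The limit of $I/C$ is the weighted average of the strictly decreasing function $u(1-v)$ over $(0,z)$. It is therefore strictly decreasing in $z$, and it tends to $u$ as $z\to0$. ∎

### B.2 The cutoff $1/2$ is sharp

*Proof of Proposition 4.* Let $s_0=(1-p_0)/p_0\in(1,n)$, and choose $m>0$ with $s_0<ne^{-m}$. The full-coverage accuracy depends continuously on $\lambda m$ and ranges from $1/k$ to 1. Choose $\lambda$ so that it equals $\alpha$. Since $u(\alpha)<1$, Theorem 1 gives $C>I$ at every threshold.

For $1<s\le s_0$, we may differentiate (8) under the expectation. Indeed, the integrand is uniformly Lipschitz in $s$ on this range, and $\mathbb P(S_i=sM_i)=0$. This gives
$$s\frac{dP_i}{ds}=\lambda P_i-\lambda e^{\lambda\mu_i}\,\mathbb E\big[M_i^{-\lambda}\mathbf 1\{S_i<sM_i\}\big]=\lambda P_i-\sum_{l\ne i}T_{il}.$$
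Here we split according to the class $l$ that attains $M_i$, so that
$$T_{il}=\lambda^2e^{\lambda(\mu_i+\mu_l)}\int_{e^{\mu_l}}^\infty x^{-2\lambda-1}\,\mathbb P\Big(\max_{h\ne i,l}X_h<x,\ \sum_{h\ne i,l}X_h<(s-1)x\Big)\,dx.$$

The probability vanishes unless $x>(n-1)/(s-1)$, and $(n-1)/(s-1)\ge n/s>e^m$. The lower limit of integration is therefore immaterial, and $T_{il}=T_{li}>0$.

Put $T=\sum_{l\ne1}T_{1l}$. Then $s\,dC/ds=\lambda C-T$ and $s\,dI/ds\le\lambda I-T$, so
$$s\frac{d}{ds}\log\frac CI\ge T\Big(\frac1I-\frac1C\Big)>0.$$
Accuracy is thus strictly increasing in $s\in[1,s_0]$, and hence strictly decreasing in $p\in[p_0,1/2]$. ∎

## C Proofs: Comparison across groups

### C.1 Equally accurate groups can diverge

*Proof of Proposition 5.* Take the first group from Proposition 1, with $\alpha=1-\varepsilon$.

For the second, begin with two classes, rate-2 exponential noise, and means $(m,0)$ with $e^{-2m}=2\varepsilon$. Since $\mathbb P(\xi_1-\xi_2>x)=e^{-2x}/2$ for $x\ge0$, the full-coverage error is $\varepsilon$. The assumption on $p$ says that $\tau=-\log s\ge m$. Hence
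$$C=\tfrac12e^{-2(\tau-m)},\qquad I=\tfrac12e^{-2(\tau+m)},\qquad I/C=4\varepsilon^2.$$

Now add $k-2$ classes with $\mu_l=-2\log k$. Their variables $e^{Z_l}$ have total expectation $2(k-2)/k^2\to0$, while $e^{Z_1},e^{Z_2}\ge1$. So $C$ and $I$ converge to their binary values, both at $p$ and at full coverage. By continuity and monotonicity in $m$, we can replace $m$ by some $m_k\to m$ that makes the full-coverage error exactly $\varepsilon$.

The two strict inequalities follow from $e^u>1+u$ and $4\varepsilon(1-\varepsilon)<1$. The first group's coverage tends to zero, while the second group's has a positive limit. This proves the claim about the average. ∎

### C.2 Translated groups

*Proof of Proposition 6.* Primes denote quantities for the better group.

(a) As in Appendix A, we may assume $f\in\mathcal L$. By Lemma 3(b), $C'/C$ is nondecreasing in $p$.

For a wrong prediction $j$, the true class is a rival. In the worse group it is $(f(\cdot-m),0,1)$. In the better group, by (4), it can be written as $(f(\cdot-m),d,e^d)$ with $d=m'-m$. When $s\le1$, the threshold constraint already forces the lead over this rival to exceed $d$, so its floor may be lowered to 0. Lemma 4 now shows that $P_j'/P_j$ is nonincreasing on $[1/2,1)$. By symmetry among the wrong classes, this ratio equals $I'/I$, which proves (a).

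(b) Here $1<s<k-1$. Let $x_*=(s-1)/(k-2)\in(0,1)$, so that $(k-1)x_*^2<1+(k-2)x_*=s$. Choose $0<x'<x_*<x<1$ with $(k-1)x^2<s$. Set $m=-2\log x$ and $m'=-2\log x'$, and let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma\to0$.

At both mean vectors, class 1 wins and strictly clears the threshold. Hence $C(p)/C(0)\to1$ and $C'(p)/C'(0)\to1$.

Next, condition the worse group on the convex cone where class 2 wins. The unique point of this cone nearest to the mean is $(m/2,m/2,0,\dots,0)$. The logits concentrate at this point. Indeed, the part of the cone outside any neighborhood of it is strictly farther from the mean than some ball inside the cone, and so has exponentially smaller probability.

At the nearest point,
$$\sum_{l\ne2}e^{Z_l-Z_2}=1+(k-2)x>s.$$
For the better group, the corresponding value is $1+(k-2)x'<s$. By symmetry among the wrong classes, $I(p)/I(0)\to0$ and $I'(p)/I'(0)\to1$.

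Fix $\sigma$ small enough that abstention multiplies the worse group's odds $C/I$ by a strictly larger factor than the better group's. The reference multiplies each group's odds by the factor for the pooled population. As the worse group's proportion tends to zero, this pooled factor tends to the better group's factor. For every sufficiently small positive proportion, the worse group therefore strictly outperforms the reference. ∎
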